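# A short proof of the efficiency of sequential design for nonparametric inference

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Batch-sequential design; chi-square divergence; optimal design density; relative efficiency loss.

*MSC 2010:* Primary 62L05; secondary 62G05.

*Abstract:* Zhao & Yao (2012) found the design density that minimizes the leading term of the mean integrated squared error of a kernel-type estimate, and showed that a batch-sequential design has vanishing efficiency loss. We derive their three theorems from one exact formula, proved by completing a square and rescaling the bandwidth. As in their work, the criterion is the leading term only, and the sequential design is represented by independent sampling from the average of the batch densities. When the variance factor is bounded away from zero and infinity and the batch densities satisfy their uniform rate condition, the argument gives the square of their rate of efficiency loss. For a nonconstant variance factor, the squared rate cannot be improved under these assumptions.

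## 1. INTRODUCTION

An experimenter who estimates a curve should take more observations where the noise is large. Since the noise level is seldom known beforehand, it is natural to begin with a uniform batch of design points and to draw each later batch from the current estimate of the best design. One then needs to know which design is best, and how much is lost by having to learn it.

Optimal designs for kernel regression go back to Müller (1984), and sequential procedures were developed by Cheng, Hall, & Titterington (1998) and Efromovich (2008). Zhao & Yao (2012) answered both questions for estimates whose asymptotic variance is proportional to $W(x)/f(x)$, where $f$ is the design density, and whose asymptotic bias is free of $f$. Their Theorem 1 identifies the optimal density $f^*\propto\sqrt W$. Their Theorems 2 and 3 describe the loss of a sequential design, modelled as an independent sample from a mixture.

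Their proof, the only one we know of these three theorems, has two parts. The first solves for the optimal bandwidth, substitutes it into the criterion, and applies the Cauchy–Schwarz inequality with its equality case. The second introduces three auxiliary sequences and expands an integrand with a remainder, so that the first-order term can be seen to cancel. This is carried out for their Theorem 3, and their Theorem 2 is said to follow similarly.

Our purpose is to replace both parts by one calculation. Write $\mathrm{MISE}^*(f)$ for the leading term of the mean integrated squared error at the best bandwidth. We show that

$$
\frac{\mathrm{MISE}^*(f)}{\mathrm{MISE}^*(f^*)}=\left\{1+\int\frac{(f-f^*)^2}{f}\right\}^{4/5}.
$$

The optimality of $f^*$ can be read off, and the two sequential theorems follow on inserting the relevant mixture for $f$. The optimal bandwidth is never computed, the Cauchy–Schwarz inequality is not used, and no integrand is approximated by a Taylor expansion. For optimality alone the saving is modest, since the original argument is already short. The main saving is that the sequential theorems need no separate perturbation analysis.

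Both ingredients are classical. The completed square is the continuous form of the formula for the cost of departing from Neyman allocation in stratified sampling (Cochran, 1977, Section 5A.1). It is also the identity between the variance of importance weights and the chi-square divergence; see Llorente & Martino (2025, Section 4.1.4). Rescaling a bandwidth to factor a constant out of the risk is the device behind the canonical kernels of Marron & Nolan (1988). For batched treatment allocation, Li & Simchi-Levi (2026) obtain a design loss that is quadratic in the estimation error by means of a Taylor bound. Our contribution is to combine the two classical devices into a proof of the Zhao–Yao theorems, and to obtain the sharp rate in their Theorem 2. The proofs rely on none of the cited results.

Section 2 gives the setting and the theorems, and Section 3 specializes them to two regression problems. The Appendix contains all proofs.

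## 2. METHODOLOGY

### 2.1. Optimal Design

All functions are measurable, and all integrals and densities are on $[0,1]$. We use the conventions $0/0=0$ and $u/0=\infty$ for $u>0$.

Zhao & Yao (2012) consider estimates based on $n$ independent design points with density $f$ and bandwidth $b$, whose mean squared error at $x$ has leading term $b^4\rho(x)+W(x)/\{nbf(x)\}$. Their design criterion is

$$
\mathrm{MISE}^*(f)=\inf_{b>0}M(b,f),\qquad\text{where}\quad M(b,f)=b^4\int\rho+\frac1{nb}\int\frac Wf. \tag{1}
$$

Our theorems, like theirs, are statements about this criterion. The following assumption is in force throughout.

**Assumption 1.** The functions $\rho\ge0$ and $W\ge0$ do not depend on $f$, and the constants $A=\int\rho$ and $c=\int\sqrt W$ are positive and finite.

The conditions on $A$ and $c$ are implicit in Zhao & Yao (2012). They are needed for an optimal bandwidth to exist and for the density $f^*$ below to be defined. Put

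$$
f^*=\frac{\sqrt W}{c}\qquad\text{and}\qquad D(f)=\int\frac{(f-f^*)^2}{f}\in[0,\infty].
$$

Thus $D(f)$ is the chi-square divergence of $f^*$ from $f$.

**Theorem 1.** *We have $0<\mathrm{MISE}^*(f^*)<\infty$, and every density $f$ satisfies*

$$
\mathrm{MISE}^*(f)=\{1+D(f)\}^{4/5}\,\mathrm{MISE}^*(f^*). \tag{2}
$$

*In particular, $f^*$ minimizes $\mathrm{MISE}^*$, and it is the only minimizer up to null sets.*

The last assertion contains Theorem 1 of Zhao & Yao (2012).

### 2.2. Relative Efficiency Loss

**Definition 1.** *The relative efficiency loss of a density $f$ is $\mathrm{REL}(f)=1-\mathrm{MISE}^*(f^*)/\mathrm{MISE}^*(f)$.*

By Equation (2), $\mathrm{REL}(f)=1-\{1+D(f)\}^{-4/5}$. The function $1-(1+u)^{-4/5}$ vanishes at $u=0$ and has derivative $4/5$ there, so

$$
\mathrm{REL}(f)=\left\{\tfrac45+o(1)\right\}D(f)\qquad\text{as } D(f)\to0. \tag{3}
$$

**Example 1.** For the uniform density $f_U\equiv1$ we have $1+D(f_U)=\int (f^*)^2=c^{-2}\int W$. Hence $\mathrm{REL}(f_U)=1-(c^2/\int W)^{4/5}$, which is Proposition 1 of Zhao & Yao (2012).

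### 2.3. Batch-Sequential Design

Divide the $n=k_n\ell_n$ design points into $\ell_n$ batches of size $k_n$. The first batch has density $f_U$, and batch $j\ge2$ has a density $f_j$ that approximates $f^*$ and may depend on $n$. Following Zhao & Yao (2012), we represent the pooled design by $n$ independent draws from

$$
\bar f=\frac{f_U+f_2+\cdots+f_{\ell_n}}{\ell_n}.
$$

Neither their theorems nor ours address the dependence between batches.

**Theorem 2.** *Let $0<\inf W\le\sup W<\infty$. Suppose that, for constants $C<\infty$ and $\theta\in(0,1)$,*

$$
\sup_x|f_j(x)-f^*(x)|\le C(jk_n)^{-\theta},\qquad 2\le j\le\ell_n. \tag{4}
$$

*Then, as $k_n\to\infty$ and $\ell_n\to\infty$,*

$$
\mathrm{REL}(\bar f)=O(\ell_n^{-2}+n^{-2\theta}).
$$

Theorem 2 of Zhao & Yao (2012) has the same hypotheses and the weaker conclusion $O(\ell_n^{-1}+n^{-\theta})$. For instance, if Equation (4) holds with $\theta=2/5$ and $\ell_n\asymp n^{2/5}$, the bound improves from $O(n^{-2/5})$ to $O(n^{-4/5})$. The former order is already reached with $\ell_n\asymp n^{1/5}$ batches.

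If every batch after the first is drawn exactly from $f^*$, the pooled density is a mixture of $f_U$ and $f^*$, and the leading constant can be identified.

**Theorem 3.** *Suppose that $\int W^{-1/2}<\infty$, and let $\tilde f_\lambda=\lambda f_U+(1-\lambda)f^*$ for $0<\lambda<1$. Then*

$$
\lim_{\lambda\to0}\frac{\mathrm{REL}(\tilde f_\lambda)}{\lambda^2}=\frac45\left(\int\sqrt W\int\frac1{\sqrt W}-1\right). \tag{5}
$$

Taking $\lambda=1/\ell_n$ gives Theorem 3 of Zhao & Yao (2012), who make the stronger assumption that $W$ is bounded away from zero and infinity. Theorem 3 also shows that the rate in Theorem 2 is sharp.

**Proposition 1.** *Let $0<\inf W\le\sup W<\infty$, with $W$ not almost everywhere constant, and let $\theta\in(0,1)$. For any $k_n,\ell_n\to\infty$ there are densities $f_j$ that satisfy Equation (4) for some $C$ and give $\mathrm{REL}(\bar f)\asymp\ell_n^{-2}+n^{-2\theta}$.*

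## 3. APPLICATIONS IN NONPARAMETRIC REGRESSION

Consider $Y=\mu(X)+\sigma(X)\varepsilon$, where $\sigma$ is bounded away from zero and infinity, and $\varepsilon$ is independent of $X$ with mean zero and variance one. Under the usual smoothness and moment conditions, local linear estimation has $W\propto\sigma^2$ when the target is $\mu$, and $W\propto\sigma^4$ when the target is $\sigma^2$ (Zhao & Yao, 2012, Sections 3.1–3.2).

Put $p=1$ in the first case and $p=2$ in the second. Then $f^*\propto\sigma^p$, the limit in Equation (5) equals $\frac45(\int\sigma^p\int\sigma^{-p}-1)$, and Theorem 2 applies to any batch densities satisfying Equation (4).

## APPENDIX

*Proof of Theorem 1.* The identity

$$
\frac{(f^*)^2}{f}=2f^*-f+\frac{(f-f^*)^2}{f}
$$

holds pointwise, including where $f=0$ by our conventions. Since $f$ and $f^*$ are densities, integration gives $\int W/f=c^2\{1+D(f)\}$. In particular $M(b,f^*)=Ab^4+c^2/(nb)\ge\min(A,c^2/n)$, so $\mathrm{MISE}^*(f^*)$ is positive and finite.

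If $D(f)=\infty$, both sides of Equation (2) are infinite. Otherwise let $t=\{1+D(f)\}^{1/5}$. Then

$$
M(tb,f)=At^4b^4+\frac{c^2t^5}{ntb}=t^4M(b,f^*),
$$

and taking the infimum over $b>0$ gives Equation (2). Finally, $D(f)>0$ unless $f=f^*$ almost everywhere. ■

*Proof of Theorem 2.* Since $u^{-\theta}$ is decreasing,

$$
\frac1{\ell_n}\sum_{j=2}^{\ell_n}(jk_n)^{-\theta}=\frac{n^{-\theta}}{\ell_n}\sum_{j=2}^{\ell_n}\left(\frac j{\ell_n}\right)^{-\theta}\le n^{-\theta}\int_0^1u^{-\theta}\,\mathrm du=\frac{n^{-\theta}}{1-\theta}. \tag{6}
$$

As $f^*$ is bounded, Equations (4) and (6) give $\delta_n:=\sup|\bar f-f^*|=O(\ell_n^{-1}+n^{-\theta})$. Let $a=\inf f^*>0$. For large $n$ we have $\bar f\ge a-\delta_n\ge a/2$, and hence $D(\bar f)\le2\delta_n^2/a$. Now apply Equation (3). ■

*Proof of Theorem 3.* Since $\tilde f_\lambda-f^*=\lambda(1-f^*)$,

$$
\frac{D(\tilde f_\lambda)}{\lambda^2}=\int\frac{(1-f^*)^2}{\tilde f_\lambda}\;\longrightarrow\;\int\frac{(1-f^*)^2}{f^*}=c\int\frac1{\sqrt W}-1. \tag{7}
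$$

The limit holds by dominated convergence, because $\tilde f_\lambda\ge f^*/2$ for $\lambda\le1/2$ and the right-hand side is finite. Now apply Equation (3). ■

*Proof of Proposition 1.* Let $\epsilon_j=(jk_n)^{-\theta}$ and $f_j=\epsilon_jf_U+(1-\epsilon_j)f^*$ for $j\ge2$. These densities satisfy Equation (4) with $C=\sup|1-f^*|$, and

$$
\bar f=\tilde f_{\lambda_n},\qquad\text{where}\quad\lambda_n=\frac{1+\epsilon_2+\cdots+\epsilon_{\ell_n}}{\ell_n}.
$$

Each term in the numerator is at least $n^{-\theta}$ and the first equals one, so $\lambda_n\ge\max(\ell_n^{-1},n^{-\theta})$. Together with Equation (6), this gives $\lambda_n\asymp\ell_n^{-1}+n^{-\theta}\to0$. The limit in Equation (7) is positive because $f^*\ne1$ on a set of positive measure. Theorem 3 therefore yields $\mathrm{REL}(\bar f)\asymp\lambda_n^2\asymp\ell_n^{-2}+n^{-2\theta}$. ■
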